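# One Feature Is Enough in Dimension Four: Sharp Limits for Finite-Rank Copula-Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Copula-Stein discrepancy (CSD) of Aich and Aich draws its guarantees from a universality assumption and its speed from an approximation by finitely many random features. We determine how few features the guarantees need when the target is an Archimedean frailty copula and the alternative is any conditionally i.i.d. copula. In dimension $d\ge4$, one closed-form feature separates the target from all these alternatives at once, and a CSD with a rank-one kernel controls their weak convergence to it. In dimensions two and three, no finite set of bounded features separates the target unless its frailty takes finitely many values. For Clayton, Gumbel, Frank and Joe targets, the feature means are then matched exactly by copulas with arbitrary tail dependence coefficients in $[0,1)$. For $d\ge4$ we also show that the best Cramér–von Mises resolution of $m$ features at sample size $n$ is $n^{-1/2}+n^{-1/4}m^{-3/4}$, up to a factor $\log(2m)$. About $n^{1/3}$ features are therefore necessary and sufficient for the root-$n$ rate.

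## 1. Introduction

Kernel Stein discrepancies compare a sample with a model through the score of the model (Liu et al., 2016; Chwialkowski et al., 2016). Aich and Aich (2025) apply this construction to copula densities and express the Archimedean score through the generator. Their guarantees state that the resulting discrepancy separates the target from other laws, controls weak convergence, and is positive when a tail dependence coefficient is wrong. To avoid a quadratic cost, they replace the kernel by finitely many random features and show that the approximation is unbiased.

Unbiasedness does not transfer the guarantees to the approximation. Once the features are drawn, the method sees a copula only through finitely many expectations. These can never distinguish a smooth positive density from all other copula densities, because perturbations with zero margins form an infinite-dimensional space.

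The usual competitors of an Archimedean model have more structure. The Clayton, Gumbel, Frank and Joe families and the equicorrelated Gaussian and Student copulas are all *conditionally i.i.d.* when their dependence is positive, and so are their mixtures. This class is still infinite-dimensional, so counting parameters suggests that finitely many features must fail again. We show that the answer depends on the dimension, and we prove four results.

1. For $d\ge4$, the mean of one explicit bounded function is zero at the target and positive at every other conditionally i.i.d. or strict Archimedean copula. Over conditionally i.i.d. copulas, a rank-one kernel of the form used by Aich and Aich already controls weak convergence to the target.
2. The threshold four is exact. For $d\le3$, finitely many features identify the target among conditionally i.i.d. copulas if and only if its frailty has finite support.
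3. For $d\le3$ and the standard targets, every bounded finite-rank discrepancy vanishes at copulas with any prescribed tail coefficients in $[0,1)$.
4. For $d\ge4$ we determine the trade-off between the number of features and the resolution, up to one logarithm.

Sections 2–4 cover earlier work, background and notation. Section 5 contains the constructions and Section 6 the lower bounds and rates. All proofs are in Appendix A, and Appendix B treats Gaussian and Student targets.

## 2. Related Work

### 2.1 Stein Discrepancies with Finitely Many Features

Random features originate with Rahimi and Recht (2007). Chwialkowski et al. (2015) show that random Fourier features can miss some pairs of laws, whereas analytic features separate any fixed pair almost surely. Jitkrittum et al. (2017) and Huggins and Mackey (2018) develop Stein tests on this principle.

In those guarantees the alternative is fixed before the features are drawn. We ask for one set of features that works against all alternatives simultaneously, which is what a discrepancy must do to separate its target. Accordingly, the alternatives in our lower bounds may depend on the realized features.

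### 2.2 Identification of Exchangeable and Archimedean Models

Mai (2020) surveys conditionally i.i.d. laws. Vandermeulen and Scott (2019) prove that a finite mixture with linearly independent components is determined by the law of four coordinates. Newman (2026) studies when a finite-dimensional law has a unique infinite exchangeable extension. Dietrich (2026) shows that the Kendall distribution function determines an Archimedean copula for $d\ge4$. Each of these results starts from an entire distribution, whereas ours start from finitely many numbers.

### 2.3 Characterization Tests and Finite Forcibility

Our explicit feature combines two existing ideas. The lack-of-memory contrast underlies the test of Hollander and Proschan (1972). Averaging a within-group statistic over many small groups is the method of Zhan and Hart (2014) and of Jiménez-Gamero and de Uña-Álvarez (2024). Forcing an infinite object by the mean of a square is also familiar from graph limits (Lovász and Szegedy, 2011).

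Our impossibility proof adapts a classical fact: a cubic hypersurface contains the line through any two of its singular points. To our knowledge, the dimension threshold, the rank-one Stein kernel and the rate are new.

## 3. Background: Exchangeable Copulas and Stein Features

### 3.1 Two Classes of Copulas

We identify a copula with its law on $(0,1)^d$. The class $\mathcal E_d$ of conditionally i.i.d. copulas consists of the laws $\mathbb E[\mu^{\otimes d}]$, where $\mu$ is a random probability measure on $(0,1)$ whose mean is uniform. By de Finetti's theorem, these are the exchangeable copulas that extend to every dimension.

The class $\mathcal A_d$ of strict Archimedean copulas consists of the copulas $\psi(\sum_j\varphi(u_j))$, where $\psi=\varphi^{-1}$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,1]$. For $d\ge3$, the function $-\psi'$ is nonnegative, nonincreasing and convex on $(0,\infty)$ (McNeil and Nešlehová, 2009, Theorem 2.2).

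We write $C^{(2)}$ for the bivariate margin. Its tail coefficients are
$$\lambda_L=\lim_{t\downarrow0}\frac{C^{(2)}(t,t)}{t},\qquad \lambda_U=\lim_{t\downarrow0}\frac{\Pr(U_1>1-t,\,U_2>1-t)}{t}.$$

### 3.2 The Copula-Stein Discrepancy

For a target density $c_0$, put $s_j=\partial_j\log c_0$ and $\mathcal T_j\Phi=\partial_j\Phi+s_j\Phi$. Given a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$,
$$\mathrm{CSD}(C,C_0)=\sup_{\|g\|_{\mathcal H^d}\le1}\mathbb E_C\sum_j\mathcal T_jg_j .$$
Aich and Aich use *boundary-conditioned* kernels $k(u,u')=b(u)b(u')\bar k(u,u')$, with $b(u)=\prod_ju_j(1-u_j)$ and $\bar k\in C^2$. If $k=\sum_{i\le r}\Phi_i\otimes\Phi_i$ has finite rank, as it does after random features are drawn, then
$$\mathrm{CSD}^2(C,C_0)=\sum_{i\le r}\sum_{j\le d}\big(\mathbb E_C\,\mathcal T_j\Phi_i\big)^2. \tag{1}$$
The $rd$ functions in (1) are bounded whenever the Stein kernel is bounded, as those authors assume. Boundary-conditioned Fourier features have this property for Clayton and Gumbel targets, whose scores make $u_j(1-u_j)s_j$ bounded.

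## 4. Standing Assumptions and Notation

**Assumption 4.1 (Frailty target).** The target $C_0$ is Archimedean with generator $\varphi_0=\psi_0^{-1}$, where $\psi_0(x)=\mathbb E e^{-Vx}$ for a random variable $V$ with law $\pi$ on $(0,\infty)$.

**Conditional laws.** Given the frailty $V=v$, the coordinates are i.i.d. with density
$$p_v(u)=-v\,\varphi_0'(u)\,e^{-v\varphi_0(u)}$$
(Marshall and Olkin, 1988). Equivalently, the variables $X_j=\varphi_0(U_j)$ are i.i.d. exponential with rate $v$. We use the notation $X_j=\varphi_0(U_j)$ under every copula and write $\mathbb E_0$ for $\mathbb E_{C_0}$. Samples are i.i.d. with known uniform margins.

**Features.** A *feature* is a bounded Borel function on $(0,1)^d$.

**Definition 4.2 (Feature number).** A vector $f=(f_1,\dots,f_m)$ of features *identifies* $C_0$ in a class $\mathcal C$ if $C\in\mathcal C$ and $\mathbb E_Cf=\mathbb E_0f$ imply $C=C_0$. The least such $m$, possibly infinite, is $m^*(C_0,\mathcal C)$.

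By (1), lower bounds for features apply to every finite-rank CSD with a bounded Stein kernel.

**Distance.** Let $\mathcal L=L^2((0,\infty)^2,e^{-x-y}\,dx\,dy)$. Rates are measured in a weighted Cramér–von Mises distance between bivariate margins,
$$\Delta(C)^2=\iint\big(C^{(2)}-C_0^{(2)}\big)\big(\psi_0(x),\psi_0(y)\big)^2\,e^{-x-y}\,dx\,dy .$$

## 5. A One-Feature Discrepancy

### 5.1 From Lack of Memory to a Computable Feature

A kernel statistic uses two observations to estimate a squared mean. For a copula in $\mathcal E_d$, two pairs of coordinates of one observation can play this role, provided that the mean vanishes at the target for every value of the frailty.

**Definition 5.1.** Let $\chi(X_1,X_2)\in\mathcal L$ be the function
$$(x,y)\mapsto \mathbf 1\{X_1>x,\ X_2>y\}-\mathbf 1\{X_1>x+y\}.$$
For $d\ge4$, set $f_\star(U)=\langle\chi(X_1,X_2),\chi(X_3,X_4)\rangle_{\mathcal L}$.

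Let $\gamma(t)=1-(1+t)e^{-t}$ for $t\ge0$ and $\gamma(t)=0$ for $t<0$. Put
$$\Lambda(a,a',t)=\gamma(t)-e^{-a}\gamma(t-a)-e^{-a'}\gamma(t-a')+e^{-a-a'}\gamma(t-a-a').$$

**Theorem 5.2 (One feature).** *Let $d\ge4$. Then $|f_\star|\le1$ and*
$$f_\star=(1-e^{-(X_1\wedge X_3)})(1-e^{-(X_2\wedge X_4)})-\Lambda(X_1,X_2,X_3)-\Lambda(X_3,X_4,X_1)+\gamma(X_1\wedge X_3).$$
*Every $C\in\mathcal E_d$ satisfies $\mathbb E_Cf_\star\ge\Delta(C)^2$, and $\mathbb E_Cf_\star=0$ if and only if $C=C_0$.*

See Appendix A.1 for the proof.

### 5.2 A Rank-One Copula-Stein Kernel

The same effect can be produced inside the CSD itself. The only term of the Archimedean score that couples the coordinates is symmetric in them, so it cancels against an antisymmetric test function.

**Theorem 5.3 (Rank one).** *Let $d\ge4$. There is a boundary-conditioned kernel of rank one, with $\bar k\in C^\infty$ and a bounded continuous Stein kernel, such that for every sequence $(C_l)$ in $\mathcal E_d$,*
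$$\mathrm{CSD}(C_l,C_0)\to0\iff C_l\Rightarrow C_0 .$$

See Appendix A.2. In particular, this CSD is positive at every $C\in\mathcal E_d$ with a wrong tail coefficient. Its empirical version has error $O_P(n^{-1/2})$ because the Stein kernel is bounded.

### 5.3 Application to Archimedean Alternatives

An Archimedean copula need not be conditionally i.i.d. For these alternatives, convexity of $\psi$ replaces the sum of squares.

**Proposition 5.4.** *Let $C_0\in\mathcal A_d$, with or without a frailty.*

1. *If $d\ge4$, then $\mathbb E_Cf_\star\ge0$ for all $C\in\mathcal A_d$, with equality exactly at $C_0$.*
2. *If $d=3$, then $m^*(C_0,\mathcal A_3)\le3$.*

See Appendix A.3.

## 6. Theoretical Limits

We now ask whether four coordinates are needed, and how much is gained from additional features.

### 6.1 Blindness to Tail Dependence

**Theorem 6.1 (Arbitrary tails).** *Let $d\in\{2,3\}$. Suppose that the support of $\pi$ has an accumulation point in $(0,\infty)$ or contains all positive integers. For every finite feature vector $f$ and every $(\lambda_L,\lambda_U)\in[0,1)^2$, there is an absolutely continuous $C\in\mathcal E_d$ with these tail coefficients and with $\mathbb E_Cf=\mathbb E_0f$.*

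See Appendices A.4 and A.5. The hypothesis covers the gamma, positive stable, logarithmic, Sibuya and geometric frailties. These give the Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq copulas with positive dependence. In particular, the theorem applies to the bivariate Gumbel target in the experiments of Aich and Aich, for every number and every draw of boundary-conditioned Fourier features.

### 6.2 The Dimension Threshold

**Theorem 6.2 (Classification).** *For $d\in\{2,3\}$, the number $m^*(C_0,\mathcal E_d)$ is finite if and only if $\pi$ has finite support.*

See Appendix A.6. For every other frailty, the feature number falls from infinity to one between $d=3$ and $d=4$.

### 6.3 The Optimal Rate for a Feature Budget

Call $f$ *normalized* if $\mathbb E_0f=0$ and $\mathbb E_0ff^\top\preceq I$. Under the null, its sample mean then has standard deviation at most $n^{-1/2}$ in every direction.

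**Definition 6.3 (Resolution).** With the infimum taken over normalized vectors of $m$ features,
$$\varepsilon(m,n)=\inf_f\ \sup\big\{\Delta(C):\ C\in\mathcal E_d,\ |\mathbb E_Cf|\le n^{-1/2}\big\}.$$

**Theorem 6.4 (Optimal resolution).** *Let $d\ge4$ and let $V$ be nondegenerate. There are an absolute constant $K$ and a constant $c=c(C_0,d)>0$ such that, for all $m,n\ge1$,*
$$c\big(n^{-1/2}+n^{-1/4}m^{-3/4}\big)\ \le\ \varepsilon(m,n)\ \le\ K\big(n^{-1/2}+n^{-1/4}m^{-3/4}\log(2m)\big).$$

See Appendix A.7. One feature attains the order $n^{-1/4}$, and no fixed number does better. Resolution $O(n^{-1/2})$ requires $m\gtrsim n^{1/3}$, and $m\asymp n^{1/3}\log^{4/3}n$ suffices. The upper bound is also attained by a test.

**Corollary 6.5 (A one-pass test).** *Let $d\ge4$ and $\alpha\in(0,1)$. There is a level-$\alpha$ test, based on $m+1$ sample means, with power at least $1-\alpha$ against every $C\in\mathcal E_d$ satisfying*
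$$\Delta(C)\ge K\alpha^{-1/2}\big(n^{-1/2}+n^{-1/4}m^{-3/4}\log(2m)\big),$$
*where $K$ is absolute.*

See Appendix A.8.

### 6.4 Summary of the Results

For a frailty with infinite support, the feature numbers are as follows.

| Alternatives | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| All copulas | $\infty$ | $\infty$ | $\infty$ |
| Conditionally i.i.d. | $\infty$ | $\infty$ | $1$ |
| Strict Archimedean | not settled here | at most $3$ | $1$ |

**Remark 6.6 (Extension).** Equicorrelated Gaussian targets have the same threshold. Equicorrelated Student targets need infinitely many features in every dimension, so exchangeability alone does not explain Theorem 5.2. Appendix B proves both statements for positive correlation.

**Remark 6.7 (Computational cost).** Evaluating $f_\star$ takes four calls to $\varphi_0$ and no derivative of the generator. Its sample mean costs $O(n)$ time and $O(1)$ memory.

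## 7. Conclusion and Future Work

Against conditionally i.i.d. alternatives, the kernel of the CSD can be reduced to rank one when $d\ge4$. When $d\le3$ it cannot be reduced to any finite rank, unless the frailty has finite support. The price of rank one is a resolution no better than $n^{-1/4}$, and about $n^{1/3}$ features remove that price.

We have not determined whether finitely many features identify a bivariate Archimedean copula among Archimedean copulas alone. We also do not know whether the logarithm in Theorem 6.4 is needed. Estimated margins are not treated.

## Impact Statement

These results are theoretical. They caution against reading a small finite-feature discrepancy as a certificate for joint tails in low dimension. The positive results give no guarantee outside the stated classes of alternatives.

## References

- Aich, A. and Aich, A. B. (2025). Copula-Stein discrepancy: A generator-based Stein operator for Archimedean dependence. arXiv:2510.24056.
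- Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23.
- Chwialkowski, K., Ramdas, A., Sejdinovic, D. and Gretton, A. (2015). Fast two-sample testing with analytic representations of probability measures. *NeurIPS*.
- Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.
- Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.
- Dietrich, N. P. (2026). Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.
- Hollander, M. and Proschan, F. (1972). Testing whether new is better than used. *Ann. Math. Statist.* 43.
- Huggins, J. H. and Mackey, L. (2018). Random feature Stein discrepancies. *NeurIPS*.
- Jiménez-Gamero, M. D. and de Uña-Álvarez, J. (2024). Testing Poissonity of a large number of populations. *TEST* 33.
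- Jitkrittum, W., Xu, W., Szabó, Z., Fukumizu, K. and Gretton, A. (2017). A linear-time kernel goodness-of-fit test. *NeurIPS*.
- Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.
- Lovász, L. and Szegedy, B. (2011). Finitely forcible graphons. *J. Combin. Theory Ser. B* 101.
- Mai, J.-F. (2020). The infinite extendibility problem for exchangeable real-valued random vectors. *Probab. Surv.* 17.
- Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. *J. Amer. Statist. Assoc.* 83.
- McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37.
- Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
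- Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Zhan, D. and Hart, J. D. (2014). Testing equality of a large number of densities. *Biometrika* 101.

## Appendix A. Proofs

For a copula $C$, write
$$H(x_1,\dots,x_d)=\Pr\nolimits_C(X_j>x_j\text{ for all }j)=C(\psi_0(x_1),\dots,\psi_0(x_d)),$$
with omitted arguments equal to zero. Then $C=C_0$ exactly when $H(x)=\psi_0(\sum_jx_j)$.

For $C\in\mathcal E_d$, let $\nu$ be the conditional law of $X_1$ given $\mu$, and let $\bar F(x)=\nu(x,\infty)$. Uniform margins give $\mathbb E\bar F=\psi_0$.

### A.1 Proof of Theorem 5.2

We have $|\chi|\le1$ pointwise, so $|f_\star|\le1$. Regard $x$ and $y$ as independent standard exponential variables. Then $\gamma(t)=\Pr(x+y<t)$, and inclusion–exclusion gives $\Lambda(a,a',t)=\Pr(x<a,\,y<a',\,x+y<t)$. Expanding the inner product yields the closed form.

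Given $\mu$, the two factors of $f_\star$ are independent with common mean
$$\bar\chi(x,y)=\bar F(x)\bar F(y)-\bar F(x+y).$$
Moreover $\mathbb E\bar\chi(x,y)=H(x,y)-\psi_0(x+y)$, whose norm is $\Delta(C)$. Therefore
$$\mathbb E_Cf_\star=\mathbb E\|\bar\chi\|^2\ge\|\mathbb E\bar\chi\|^2=\Delta(C)^2 .$$

Under $C_0$ we have $\bar F(x)=e^{-Vx}$, so $\bar\chi=0$. Conversely, suppose that $\mathbb E_Cf_\star=0$. Almost surely, $\bar\chi$ vanishes almost everywhere, and hence everywhere by right-continuity. Thus
$$H(x)=\mathbb E\prod_j\bar F(x_j)=\mathbb E\,\bar F\Big(\sum_jx_j\Big)=\psi_0\Big(\sum_jx_j\Big), \tag{2}$$
and $C=C_0$. ∎

### A.2 Proof of Theorem 5.3

**Step 1: The operator in generator coordinates.** Put $R=\psi_0^{(d+1)}/\psi_0^{(d)}$ and $S=\sum_jX_j$. Differentiating $c_0=\psi_0^{(d)}(S)\prod_j\varphi_0'(u_j)$ gives the score formula of Aich and Aich,
$$s_1=\varphi_0'(u_1)R(S)+\varphi_0''(u_1)/\varphi_0'(u_1).$$
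Hence, for $G\in C_c^\infty((0,\infty)^d)$,
$$\mathcal T_1\big[G(X)/\varphi_0'(u_1)\big]=(\partial_1G)(X)+R(S)\,G(X). \tag{3}$$

**Step 2: The kernel.** Fix a countable subset of $C_c^\infty(0,\infty)$ that is dense for the norm $\|\alpha\|_\infty+\|\alpha'\|_\infty$. Enumerate its triples $(\alpha_i,\beta_i,\eta_i)$, and set $\Gamma_i=\alpha_i\otimes\beta_i-\beta_i\otimes\alpha_i$. Define
$$G_i(x)=\Gamma_i(x_1,x_2)\,(\partial_1\Gamma_i)(x_3,x_4)\prod_{j\ge5}\eta_i(x_j)^2,\qquad \Phi_i=\frac{G_i(X)}{\varphi_0'(u_1)} .$$
Each $\Phi_i$ is smooth with compact support in the open cube, so $\mathbb E_0\mathcal T_j\Phi_i=0$.

Choose $w_i>0$ so that $w_i\|\Phi_i/b\|_{C^i}$ and all the numbers $w_i\|\mathcal T_j\Phi_i\|_\infty$ are at most $2^{-i}$. Put $\Phi=\sum_iw_i\Phi_i$ and $k=\Phi\otimes\Phi$. Then $\bar k=(\Phi/b)\otimes(\Phi/b)$ is smooth on the closed cube. Each $\mathcal T_j\Phi$ is continuous there and has mean zero under $C_0$.

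**Step 3: Separation.** Let $C\in\mathcal E_d$. The function $R(S)G_i$ is bounded and antisymmetric in the first two coordinates, so its mean is zero. By (3) and conditional independence,
$$\mathbb E_C\mathcal T_1\Phi=\sum_iw_i\,\mathbb E\Big[\big(\nu(\alpha_i')\nu(\beta_i)-\nu(\alpha_i)\nu(\beta_i')\big)^2\,\nu(\eta_i^2)^{d-4}\Big].$$
If the CSD is zero, every term vanishes by (1). For each $\nu$, some $\eta$ in the dense set has $\nu(\eta^2)>0$. Hence, almost surely,
$$\nu(\alpha')\nu(\beta)=\nu(\alpha)\nu(\beta')\quad\text{for all }\alpha,\beta\in C_c^\infty(0,\infty).$$
Fixing $\beta$ with $\nu(\beta)\neq0$ gives $\nu'=-v\nu$ as distributions, for some real $v$. A probability measure on $(0,\infty)$ with this property is exponential. Then (2) gives $C=C_0$.

**Step 4: Convergence.** The laws of random probability measures on $[0,1]$ with uniform mean form a weakly compact set, and $\mathcal E_d$ is its continuous image. On this compact class the CSD is continuous and vanishes only at $C_0$. The equivalence follows. ∎

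### A.3 Proof of Proposition 5.4

Let $C\in\mathcal A_d$ have generator $\varphi$, and put $T=\varphi\circ\psi_0$. Then $H(x)=\psi(\sum_jT(x_j))$. If $T$ is linear, then $C=C_0$.

For $d\ge3$, the function $\psi$ is strictly convex. Otherwise $-\psi'$ would be constant on an interval. Being convex and nonincreasing, it would remain constant from there on, which is impossible because $\psi$ is positive and tends to zero.

With $a=T(x)+T(y)$ and $a'=T(x+y)$, it follows that
$$J(x,y):=\psi(2a)-2\psi(a+a')+\psi(2a')\ge0,$$
with equality only if $T(x+y)=T(x)+T(y)$.

*Part 1.* We have
$$J(x,y)=H(x,y,x,y)-2H(x,y,x+y)+H(x+y,x+y),$$
so $\mathbb E_Cf_\star=\iint J\,e^{-x-y}\,dx\,dy$. This vanishes exactly when the continuous function $T$ is additive, that is, linear.

*Part 2.* Take the two features $\mathbf 1\{X_1>y,X_2>y\}-\mathbf 1\{X_1>2y\}$, for $y\in\{1,\sqrt2\}$. Their means vanish exactly when $T(2y)=2T(y)$. As the third feature, take the integral of indicators whose mean is
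$$\sum_{y\in\{1,\sqrt2\}}\int_0^\infty\big[H(x,x,2y)-2H(x,y,x+y)+H(x+y,x+y)\big]e^{-x}\,dx .$$
All three means vanish at $C_0$.

Suppose that they vanish at $C$. Since $T(2y)=2T(y)$, the bracket equals $J(x,y)$. Therefore $T(x+y)=T(x)+T(y)$ for all $x\ge0$ and both values of $y$. As $x\to\infty$, the ratio $T(x)/x$ tends to both $T(1)$ and $T(\sqrt2)/\sqrt2$, so these agree. The continuous function $T(x)-T(1)x$ thus has periods $1$ and $\sqrt2$. It is therefore constant, and it vanishes at zero. ∎

### A.4 A Lemma on Cubic Forms

We work in dimension three. A bivariate feature is treated as a function of three variables, and bivariate margins are taken at the end. All copulas below are exchangeable, so features may be assumed symmetric.

We consider a set $I$ of frailty values, a subset $I'$ and a subspace $\mathcal V\subseteq L^1(0,1)$, in one of two settings:

- **(a)** $I=I'=\operatorname{supp}\pi\subseteq(0,\infty)$ and $\mathcal V=L^1$.
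- **(b)** $I$ is a finite set of atoms of $\pi$ with minimum $v_*$, $I'=I\setminus\{v_*\}$, and $\mathcal V=\operatorname{span}\{p_v:v\in I\}$.

Put $\bar p=\int_Ip_v\,\pi(dv)$. Let $\kappa$ be a finite measure on the nonzero nonnegative functions $g\in\mathcal V$, with $\int g\,\kappa(dg)=\bar p$. A component $g$ stands for the density $g/\|g\|_1$, used with weight $\|g\|_1$. Then
$$c_0-\int_Ip_v^{\otimes3}\,\pi(dv)+\int\frac{g^{\otimes3}}{\|g\|_1^2}\,\kappa(dg)$$
is the density of a copula in $\mathcal E_3$. These copulas form a convex set $\mathcal K(I)$ containing $C_0$.

**Lemma A.1.** *Let $h$ be a symmetric feature with $\mathbb E_Ch\ge\mathbb E_0h$ for all $C\in\mathcal K(I)$. Then there is a bounded function $a$ such that $\tilde h(u)=h(u)-\frac13\sum_ja(u_j)$ satisfies*
$$\int\tilde h\;p_v\otimes p_w\otimes p_z=0\qquad\text{for all }v,w,z\in I'.$$

*Proof.* Let $B(g_1,g_2,g_3)=\int h\,g_1\otimes g_2\otimes g_3$ and $P(g)=B(g,g,g)$. The form $B$ is symmetric and bounded on $L^1$. A component $g$ contributes $P(g)/(\int g)^2$ to the mean of $h$. At $p_v$, the derivative of this expression in direction $q$ is $3B(p_v,p_v,q)-2P(p_v)\int q$, and the remainder is bounded uniformly in $v$.

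**Step 1: Removing the marginal constraint.** In setting (a), choose a compact $N\subseteq I$ with $\pi(N)>0$. In setting (b), take $N=\{v_*\}$. The functional
$$A(q)=\frac1{\pi(N)}\int_N\Big[3B(p_v,p_v,q)-2P(p_v)\int q\Big]\pi(dv)$$
is bounded and linear on $L^1$, so $A(q)=\int aq$ for a bounded function $a$.

Let $q\in\mathcal V$ be a probability density with $q\le Mp_v$ for some $M$ and all $v\in N$. Replace $p_v$ by $p_v-\epsilon q/\pi(N)$ for $v\in N$, and add the component $\epsilon q$. For small $\epsilon>0$ this gives a member of $\mathcal K(I)$. Differentiating at zero yields
$$P(q)\ge A(q). \tag{4}$$
In setting (a), the domination holds for bounded densities of compact support, which are dense among all densities. In setting (b), it holds for every density in $\mathcal V$, since each ratio $p_v/p_{v_*}$ is bounded. Thus (4) holds for all densities in $\mathcal V$.

Next replace $p_v$ by $(1-\epsilon)p_v+\epsilon\mathbf 1_N(v)\bar p/\pi(N)$ for $v\in I$. Differentiating gives
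$$\int_I\big(A(p_v)-P(p_v)\big)\,\pi(dv)\ge0 .$$
By (4), the integrand vanishes $\pi$-almost everywhere. It vanishes on all of $I$ because $v\mapsto p_v$ is continuous in $L^1$.

From now on, let $B$ and $P$ refer to $\tilde h$. By homogeneity, $P\ge0$ on the nonnegative functions in $\mathcal V$, and $P(p_v)=0$ for $v\in I$.

**Step 2: Zeros are critical points.** Let $v,w,z\in I'$ and $r=p_v+p_w$. We claim that $P(r)=0$ implies $B(r,r,p_z)=0$.

The inequality $P(r+\epsilon p_z)\ge0$ gives $B(r,r,p_z)\ge0$. For the reverse inequality it suffices to find $e_\epsilon\in\mathcal V$ with
$$r-\epsilon p_z+e_\epsilon\ge0,\qquad \|e_\epsilon\|_1=o(\epsilon).$$
In setting (a), take $e_\epsilon=(\epsilon p_z-r)_+$, and use $r>0$ and dominated convergence.

In setting (b), take $e_\epsilon=\delta_\epsilon p_{v_*}$ with $\delta_\epsilon=\sup\,(\epsilon p_z-r)_+/p_{v_*}$. For each $u_0>0$, the ratio $p_z/r$ is bounded on $[u_0,1)$. For small $\epsilon$ we therefore have $\delta_\epsilon\le\epsilon\sup_{u<u_0}p_z/p_{v_*}$. This supremum tends to zero with $u_0$, because $z>v_*$. Hence $\delta_\epsilon=o(\epsilon)$.

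**Step 3: Secants.** Step 2 with $w=v$ gives $B(p_v,p_v,p_z)=0$ for all $v,z\in I'$. Consequently
$$P(p_v+p_w)=P(p_v)+3B(p_v,p_v,p_w)+3B(p_w,p_w,p_v)+P(p_w)=0 .$$
A second use of Step 2 gives
$$0=B(p_v+p_w,p_v+p_w,p_z)=2B(p_v,p_w,p_z).\qquad∎$$

Step 3 is where the dimension matters. A quartic form would have an extra term containing two copies each of $p_v$ and $p_w$.

### A.5 Proof of Theorem 6.1

**Step 1: Completeness.** If a bounded function $g$ is orthogonal to all $p_v$ with $v\in\operatorname{supp}\pi$, then the Laplace transform of $g\circ\psi_0$ vanishes on that support. This forces $g=0$: by analyticity under the first hypothesis, and by the Weierstrass theorem in the variable $e^{-x}$ under the second. The span of these $p_v$ is therefore dense in $L^1$.

**Step 2: The target is an interior point.** Work in setting (a), where $\mathcal K=\mathcal K(I)$ consists of all copulas $\mathbb E[\mu^{\otimes3}]$ with $\mu$ absolutely continuous. Let $Y=\{\mathbb E_Cf:C\in\mathcal K\}$, a convex subset of $\mathbb R^m$.

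Suppose that a linear functional $\xi$ is minimized over $Y$ at $\mathbb E_0f$. Lemma A.1 for $h=\xi\cdot f$, together with Step 1, gives $\tilde h=0$ almost everywhere. Then $\mathbb E_Ch=\int a$ for all $C\in\mathcal K$, so $\xi$ is constant on $Y$.

By the supporting hyperplane theorem, $\mathbb E_0f$ lies in the relative interior of $Y$. Choose $C_1,\dots,C_l\in\mathcal K$ whose feature means are the vertices of a simplex of dimension $\dim Y$ that contains $\mathbb E_0f$ in its relative interior.

**Step 3: Attaching the tails.** Let $C_L$ be the Clayton copula with $2^{-1/\theta}=\lambda_L$, or the independence copula if $\lambda_L=0$. Let $C_U$ be the reflection, under $u\mapsto1-u$, of the corresponding copula for $\lambda_U$.

For $t<1/2$, define the ordinal sum $O_tC$ as follows. With probabilities $t$, $1-2t$ and $t$, draw from $C_L$, $C$ or $C_U$. Then map all coordinates increasingly and affinely onto $(0,t)$, $(t,1-t)$ or $(1-t,1)$, respectively.

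The copula $O_tC_i$ belongs to $\mathcal K$ and has tail coefficients $(\lambda_L,\lambda_U)$. It tends to $C_i$ in total variation as $t\downarrow0$, because translations and dilations are continuous in $L^1$. Barycentric coordinates depend continuously on the vertices. For small $t$, some convex combination of the $O_tC_i$ therefore has feature mean $\mathbb E_0f$, and it has the required tail coefficients. ∎

### A.6 Proof of Theorem 6.2

**Finite support.** Let $(\phi_i)$ be dense in the unit ball of
$$\Big\{\phi\in C[0,1]:\int\phi\,p_v=0\text{ for all }v\in\operatorname{supp}\pi\Big\}.$$
The feature $\sum_i2^{-i}\phi_i(u_1)\phi_i(u_2)$ has mean $\sum_i2^{-i}\mathbb E[\mu(\phi_i)^2]$. This vanishes exactly when $\mu$ lies almost surely in the span of the finitely many $p_v$. The copula then lies in a fixed finite-dimensional space of measures, and finitely many further features separate its points.

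**Infinite support.** If the support accumulates in $(0,\infty)$, apply Theorem 6.1. Otherwise, choose a strictly monotone sequence of atoms $v_1,v_2,\dots$. In setting (b), put
$$\mathcal K_k=\bigcup_{l\ge k}\mathcal K(\{v_k,\dots,v_l\}),\qquad E_k=\operatorname{span}\{\mathbb E_Cf-\mathbb E_0f:C\in\mathcal K_k\}.$$
Each $\mathcal K_k$ is an increasing union of convex sets. The spaces $E_k\subseteq\mathbb R^m$ decrease, so $E_k=E_{k+1}$ for some $k$.

Suppose that the mean of $h=\xi\cdot f$ is minimized over $\mathcal K_k$ at $C_0$, and let $C\in\mathcal K(\{v_{k+1},\dots,v_l\})$. Apply Lemma A.1 with $I=\{v_k,\dots,v_{l+1}\}$. The minimum of $I$ is $v_k$ or $v_{l+1}$, so $I'$ contains $v_{k+1},\dots,v_l$. Hence $\mathbb E_C\tilde h=\mathbb E_0\tilde h$, and uniform margins give $\mathbb E_Ch=\mathbb E_0h$.

Thus $\xi$ annihilates $E_{k+1}=E_k$. It follows that $\mathbb E_0f$ is in the relative interior of $\{\mathbb E_Cf:C\in\mathcal K_k\}$.

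Now pass to $d$-dimensional margins, and assume that $f$ identifies $C_0$. For each $C\in\mathcal K_k$ there are $C'\in\mathcal K_k$ and $t\in(0,1)$ such that $tC+(1-t)C'$ has feature mean $\mathbb E_0f$. This mixture must equal $C_0$. The convex cone generated by $\mathcal K_k-C_0$ is therefore a linear space. Integration of $f$ is injective on this space, so its dimension is at most $m$.

On the other hand, merging the components at $v_i$ and $v_{i+1}$ changes the bivariate density by a nonzero multiple of $(p_{v_i}-p_{v_{i+1}})^{\otimes2}$. These functions are linearly independent for $i\ge k$, which is a contradiction. ∎

### A.7 Proof of Theorem 6.4

The constants $c$ and $K$ may change from line to line.

*Upper bound.* Here $K$ is absolute.

**Step 1: An inequality uniform in the frailty.** Let $e_1=1,e_2,\dots$ be the orthonormal Legendre polynomials on $(0,1)$. They satisfy $(y(1-y)e_j')'=-j(j-1)e_j$. As in Anderson and Darling (1952), the functions $\int_0^ye_j$ with $j\ge2$ are therefore orthogonal for $dy/(y(1-y))$, with squared norms $1/(j(j-1))\le2/j^2$.

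Consequently, if $Y$ has density at most $1/(y(1-y))$, then
$$\mathbb E\Big(\int_0^Y\sum_jg_je_j\Big)^2\le4\sum_j\frac{g_j^2}{j^2}. \tag{5}$$

Every exponential density is at most $1/x$. Hence (5) applies to $Y=F(X_1)$ given $V=v$, for any $v$, whenever the distribution function $F$ satisfies $xF'\ge F(1-F)$. This condition holds for $F_1(x)=1-e^{-x}$. It also holds for $\gamma$, because
$$\gamma(x)\le\tfrac12\min(x^2,x)\le\frac{x^2}{1+x}.$$

The functions $a_{jk}=e_j(F_1(x))\,e_k(F_1(y))$ form an orthonormal basis of $\mathcal L$. The functions $a_j=e_j(\gamma(x+y))$ form an orthonormal basis of the subspace of functions of $x+y$. Apply (5) in each variable to the first indicator in $\chi$, and once to the second indicator. For $\Sigma_v=\mathbb E_0[\chi\otimes\chi\mid V=v]$ this gives
$$\Sigma_v\preceq32\sum_{j,k}\frac{a_{jk}\otimes a_{jk}}{(jk)^2}+8\sum_j\frac{a_j\otimes a_j}{j^2}. \tag{6}$$

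**Step 2: The features.** Let $\Pi$ be the orthogonal projection onto the span of the $a_{jk}$ with $jk\le M$ and the $a_j$ with $j\le M$. Its rank is at most $M(2+\log M)$. For $m\ge3$, take the largest integer $M$ for which this bound is at most $m-1$, so that $M\gtrsim m/\log(2m)$. For $m\le2$, take $\Pi=0$. Define
$$\ell=\Pi\chi(X_1,X_2),\qquad q=\big\langle\Pi^\perp\chi(X_1,X_2),\,\Pi^\perp\chi(X_3,X_4)\big\rangle .$$
Both have null mean zero and are bounded in norm by one.

The Hilbert–Schmidt norm is monotone on positive operators, and $\sum_{jk>M}(jk)^{-4}\le KM^{-3}\log(2M)$. Thus (6) gives
$$\mathbb E_0q^2=\mathbb E\,\|\Pi^\perp\Sigma_V\Pi^\perp\|_{\mathrm{HS}}^2\le\tau^2:=Km^{-3}\log^4(2m).$$
For $m\le2$ this bound follows from $|q|\le1$.

For $C\in\mathcal E_d$, the argument of Appendix A.1 yields
$$\Delta(C)^2=\|\Pi\,\mathbb E\bar\chi\|^2+\|\Pi^\perp\mathbb E\bar\chi\|^2\le|\mathbb E_C\ell|^2+\mathbb E_Cq. \tag{7}$$
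The vector $f=(\ell,q/\tau)/\sqrt2$, padded with zeros, has $m$ coordinates. It satisfies $\mathbb E_0|f|^2\le1$ and is therefore normalized. If $|\mathbb E_Cf|\le n^{-1/2}$, then (7) gives $\Delta(C)^2\le2/n+\tau\sqrt{2/n}$, as required.

*Lower bound.* Here constants depend only on $C_0$ and $d$. Let $f$ be any normalized vector of $m$ features.

**Step 3: A family of alternatives.** Choose compact intervals $N_1<N_2$ in $(0,\infty)$ of positive $\pi$-measure, and put
$$\zeta=\frac{\mathbf 1_{N_1}}{\pi(N_1)}-\frac{\mathbf 1_{N_2}}{\pi(N_2)},\qquad h_0(u)=\mathbb E\big[\zeta(V)e^{-V\varphi_0(u)}\big]>0 .$$
For $v\in N_1\cup N_2$ we have $p_v\ge c$ on $[1/4,3/4]$.

Divide $[1/4,3/4]$ into $2m$ equal intervals. Let $W$ be the span of the $2m$ functions equal to $1$ on the left half of one interval, to $-1$ on its right half, and to zero elsewhere. If $\sigma\in W$ and $\|\sigma\|_2=1$, then $\|\sigma\|_\infty\le2\sqrt m$. Its primitive $h_\sigma(u)=\int_0^u\sigma$ has $L^2$ norm $1/(8\sqrt3\,m)$.

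For $0<t\le c_1m^{-1/2}$ with $c_1$ small, $p_V+t\zeta(V)\sigma$ is a random density with uniform mean. It defines a copula $C_{t,\sigma}\in\mathcal E_d$, and
$$C^{(2)}_{t,\sigma}-C_0^{(2)}=t\,(h_\sigma\otimes h_0+h_0\otimes h_\sigma)+t^2\,\mathbb E[\zeta(V)^2]\,h_\sigma\otimes h_\sigma .$$
In the coordinates $u$, the weight in $\Delta$ is a product of two equal probability densities, bounded above and below on $[1/4,3/4]$. In the corresponding norms, the first term has norm at least $\sqrt2\,t\|h_\sigma\|\|h_0\|$, and the second at most $Kt^2\|h_\sigma\|^2$. After reducing $c_1$,
$$\Delta(C_{t,\sigma})\ge ct/m. \tag{8}$$

**Step 4: Hiding from the features.** Put $r_j=\zeta(V)\sigma(U_j)/p_V(U_j)$. Under the null, these variables are independent given $V$, with $\mathbb E_0[r_j^2\mid V]\le K$. Moreover,
$$\mathbb E_{C_{t,\sigma}}f=\mathbb E_0\Big[f\prod_j(1+tr_j)\Big]. \tag{9}$$
Normalization implies $|\mathbb E_0[fZ]|\le\|Z\|_{L^2}$ for every random variable $Z$. Each coefficient of the polynomial (9) in $t$ therefore has norm at most $K$.

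The constant coefficient is zero. The linear coefficient is a linear map from $W$ to $\mathbb R^m$, so it vanishes on a subspace $W_0$ of dimension $m$.

In an orthonormal basis $(\sigma_\alpha)$ of $W_0$, write the $i$th coordinate of the quadratic coefficient as $\sigma^\top G_i\sigma$, with $G_i$ symmetric. For a unit vector $\xi$ and a symmetric matrix $D$,
$$\Big\langle\sum_i\xi_iG_i,D\Big\rangle=\mathbb E_0\bigg[(\xi\cdot f)\,\zeta(V)^2\sum_{j<k}\frac{\sum_{\alpha,\beta}D_{\alpha\beta}\,\sigma_\alpha(U_j)\sigma_\beta(U_k)}{p_V(U_j)\,p_V(U_k)}\bigg]\le K\|D\|_F ,$$
by Cauchy–Schwarz and orthonormality. Hence $\|\sum_i\xi_iG_i\|_F\le K$ for every unit $\xi$. This gives
$$\sum_i\|G_i\|_F^2\le Km,\qquad \sum_i(\operatorname{tr}G_i)^2=\sup_{|\xi|=1}\Big(\operatorname{tr}\sum_i\xi_iG_i\Big)^2\le Km .$$
For $\sigma$ uniform on the unit sphere of $W_0$,
$$\mathbb E_\sigma\sum_i(\sigma^\top G_i\sigma)^2=\sum_i\frac{(\operatorname{tr}G_i)^2+2\|G_i\|_F^2}{m(m+2)}\le\frac Km .$$
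Some unit $\sigma\in W_0$ therefore satisfies, for all $0<t\le c_1m^{-1/2}$,
$$|\mathbb E_{C_{t,\sigma}}f|\le K\big(t^2m^{-1/2}+t^3\big)\le Kt^2m^{-1/2}. \tag{10}$$

**Step 5: Choosing the amplitude.** If $m^3\le n$, take $t=c_2(m/n)^{1/4}$, which is at most $c_2m^{-1/2}$. For small $c_2$, the right side of (10) is at most $n^{-1/2}$. Then (8) gives $\Delta\ge cn^{-1/4}m^{-3/4}$, which is the larger term of the claimed bound.

If $m^3>n$, the larger term is $n^{-1/2}$. Use a fixed unit $\sigma$ from Step 3 with two intervals, and take $t=c_2n^{-1/2}$. Then (9) has norm at most $Kt\le n^{-1/2}$, while $\Delta\ge ct$. ∎

### A.8 Proof of Corollary 6.5

Take $\ell$, $q$ and $\tau$ from Appendix A.7. Put $\tau_n^2=\tau^2+1/n$ and $A^2=3/\alpha$. With bars denoting sample means, reject if
$$|\bar\ell|>A/\sqrt n,\qquad\text{or}\qquad \bar q>A\tau_n/\sqrt n,\qquad\text{or}\qquad \overline{q^2}>A^2\tau_n^2 .$$
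By the inequalities of Chebyshev and Markov, each event has null probability at most $A^{-2}$. The level is therefore at most $\alpha$.

For $K$ large enough, the separation hypothesis gives $\Delta(C)^2\ge4A^2/n+2A^2\tau_n/\sqrt n$. By (7), one of the following cases occurs, and Chebyshev's inequality applies in each.

- If $|\mathbb E_C\ell|\ge2A/\sqrt n$, the first event fails with probability at most $A^{-2}$.
- If $\mathbb E_Cq^2\ge2A^2\tau_n^2$, the third event fails with probability at most $4/(n\,\mathbb E_Cq^2)\le2A^{-2}$, because $q^4\le q^2$.
- If $\mathbb E_Cq\ge2A^2\tau_n/\sqrt n$ and $\mathbb E_Cq^2<2A^2\tau_n^2$, the second event fails with probability at most $2A^{-2}$.

In every case the power is at least $1-\alpha$. ∎

## Appendix B. Extension Beyond Archimedean Families

**Proposition B.1.** *Let all off-diagonal entries of the correlation matrix equal $\rho\in(0,1)$.*

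1. *For the Gaussian copula, $m^*(C_0,\mathcal E_d)=1$ if $d\ge4$, and the conclusion of Theorem 6.1 holds if $d\in\{2,3\}$.*
2. *For the Student copula, $m^*(C_0,\mathcal E_d)=\infty$ for every $d\ge2$.*

*Proof of part 1.* Setting (a) of Lemma A.1 and Steps 2 and 3 of Appendix A.5 use only that the conditional densities are positive, jointly continuous and of dense span in $L^1$. The Gaussian location family has these properties. This proves the claim for $d\le3$.

For $d\ge4$, let $F_{\mathrm N}$ be the standard normal distribution function and put $Z_j=F_{\mathrm N}^{-1}(U_j)$. Set $W=F_{\mathrm N}\big((Z_1-Z_2)/\sqrt{2-2\rho}\big)$, and define $W'$ likewise from $Z_3$ and $Z_4$. The feature
$$\int_0^1\big(\mathbf 1\{W\le t\}-t\big)\big(\mathbf 1\{W'\le t\}-t\big)\,dt$$
has mean $\mathbb E\int_0^1(\Pr(W\le t\mid\mu)-t)^2\,dt$. This vanishes exactly when $Z_1-Z_2$ is conditionally $N(0,2-2\rho)$, as it is under the target.

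Independent summands of a normal variable are normal (Cramér, 1936). Hence $Z_1$ is conditionally $N(M,1-\rho)$ for some random $M$. Since $Z_1\sim N(0,1)$, characteristic functions give $M\sim N(0,\rho)$. Thus $C=C_0$.

*Proof of part 2.* On the Student scale, the coordinates are conditionally i.i.d. with normal density $n_{a,\tau}$, of mean $a$ and variance $\tau$. The pair $(a,\tau)$ has a positive continuous density on $\mathbb R\times(0,\infty)$. For $g\in C_c^\infty(\mathbb R\times(0,\infty))$, add a small multiple of $(\partial_\tau+\frac12\partial_a^2)g$ to this density.

The heat equation $\partial_\tau n_{a,\tau}=\frac12\partial_a^2n_{a,\tau}$ and integration by parts show that the margins are unchanged. The bivariate density changes by a multiple of $\iint g\;\partial_an_{a,\tau}\otimes\partial_an_{a,\tau}\,da\,d\tau$, whose Fourier transform is
$$-\xi\eta\iint g(a,\tau)\,e^{ia(\xi+\eta)-\tau(\xi^2+\eta^2)/2}\,da\,d\tau .$$
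The integral is an entire function of $(\xi+\eta,\ \xi^2+\eta^2)$, and these pairs cover an open subset of $\mathbb R^2$. It therefore vanishes identically only if $g=0$.

The admissible perturbations of $C_0$ thus contain an infinite-dimensional linear space. Any finite set of features annihilates a nonzero element of this space, and a small multiple of that element gives a different copula in $\mathcal E_d$ with the same feature means. ∎
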